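# A short proof of the dynamic regret bound for online saddle-point voltage control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the dynamic regret bound of Zhao, Parisio and Milanović for the online control of battery energy storage systems. The setting is theirs: convex losses and constraints with bounded gradients, bounded constraint values, a fixed compact convex decision set and a zero initial multiplier. A suitable weight on the squared multiplier reduces the main estimate to expanding two squares and adding them, with no condition on the stepsize. The original constants are obtained at every stepsize for affine constraints, which include the voltage limits. For general convex constraints they are obtained when $\kappa\alpha^2\le1$, where $\alpha$ is the stepsize and $\kappa$ the regularisation parameter. This contains the range covered by the original proof, and an example shows that general convex constraints require some restriction.

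*Keywords:* Online convex optimisation, dynamic regret, saddle-point algorithms, voltage control

## 1. Introduction

Battery energy storage systems (BESS) in a distribution network can support the voltage at its connections with the transmission network, provided that their setpoints keep pace with changing conditions. Zhao, Parisio and Milanović [1] treat this task by online convex optimisation (OCO), taking one primal and one dual gradient step per sampling period. Their main result [1, Theorem 3.1] is an explicit bound on the dynamic regret. For a tuned stepsize it has order $\sqrt{T\Delta_z(T)}$, where $T$ is the horizon and $\Delta_z(T)$ is the distance travelled by the optimal setpoints.

The closest earlier analyses fall into two groups. The first uses a quadratically regularised Lagrangian, following Mahdavi, Jin and Yang [2], who build on the analysis of online gradient descent by Zinkevich [3]. Jenatton, Huang and Archambeau [4] allow varying stepsizes, and Cao and Liu [5] obtain the rate $\sqrt{T\Delta_z(T)}$ for time-varying constraints. The proofs in [1, 2, 4] share four stages:

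- *i)* a saddle-point gap is bounded against a free dual comparator;
- *ii)* both partial gradients of the Lagrangian are estimated;
- *iii)* a condition on the stepsize is imposed to absorb the accumulated squared multipliers;
- *iv)* the result is maximised over the dual comparator.

Stage *iv)* serves to bound constraint violations. For regret alone it can be skipped by choosing the comparator zero, but the dual gradient estimate and the stepsize condition remain.

The second group adds the Lyapunov drift of a virtual queue to a primal inequality, as in Neely and Yu [6] and, recently, Yu, Lee and Lee [7]. These arguments concern dual updates different from the one in [1].

*Main contribution*

We give a drift argument for the unchanged recursion of [1]. Its dual step damps the multiplier by the factor $1-\kappa\alpha^2$. Multipliers are nonnegative, so in an upper bound this factor can be replaced by the larger factor $1/c$, where $c=1+\kappa\alpha^2$. If the squared multiplier is then given the weight $c$, the cross terms of the primal and dual steps cancel and the other multiplier terms telescope. This removes stages *i)*, *iii)* and *iv)* and the dual half of stage *ii)*.

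The theorem in [1] is stated without a stepsize restriction, although its proof needs $2\kappa^2\alpha^2\le1$. The argument above gives the same constants on the larger range $\kappa\alpha^2\le1$. For affine constraints, as in [1], a few further lines cover all remaining stepsizes.

The primal estimate and the treatment of the moving comparator are those of [3]. Adding a squared-queue drift and evaluating a linearised constraint at the next iterate are devices used in [6]. The inequality $1-x\le1/(1+x)$ is the familiar comparison of explicit and implicit damping. The contribution is its use with the matching weight $c$, which we have not seen in earlier analyses of this recursion.

## 2. Voltage control problem

### 2.1. Network model

Consider a network with $N\ge1$ nodes besides the reference bus, and let $\mathbf z$ collect the active and reactive BESS injections. In the linearised model of [1], the voltage vector at time $t$ is $\bar{\mathbf v}(t)+A\mathbf z$. The matrix $A$ is determined by the network, and $\bar{\mathbf v}(t)$ accounts for the uncontrolled injections.

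### 2.2. Problem formulation

The problem at time $t$ is

$$\min_{\mathbf z\in\mathcal Z} f_t(\mathbf z)\quad\text{s.t.}\quad g_t(\mathbf z)\le0. \tag{1}$$

In [1], the set $\mathcal Z$ represents the device limits and $f_t$ is a convex quadratic cost. The voltage limits give the affine constraint function

$$g_t(\mathbf z)=\begin{bmatrix}\bar{\mathbf v}(t)+A\mathbf z-\mathbf v_{\max}\\ \mathbf v_{\min}-\bar{\mathbf v}(t)-A\mathbf z\end{bmatrix}. \tag{2}$$

We allow any fixed nonempty closed convex set $\mathcal Z\subset\mathbb R^n$, any differentiable convex $f_t$, and any $g_t$ with finitely many differentiable convex components. Vector inequalities and $[\cdot]^+=\max(\cdot,0)$ are componentwise. Norms are Euclidean for vectors and spectral for matrices.

## 3. Online voltage control

### 3.1. Dynamic regret

Problem (1) is assumed feasible at every time, with solution $\mathbf z_t^*$. Only the feasibility of $\mathbf z_t^*$ will be used. For decisions $\mathbf z_t$, put

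$$e_t=f_t(\mathbf z_t)-f_t(\mathbf z_t^*),\qquad \mathrm{Reg}_T^d=\sum_{t=1}^Te_t,\qquad \Delta_z(T)=\sum_{t=2}^T\|\mathbf z_t^*-\mathbf z_{t-1}^*\|.$$

### 3.2. Algorithm

Let $\Pi_{\mathcal Z}$ be the projection onto $\mathcal Z$, and let $\nabla g_t$ be the Jacobian of $g_t$. Starting from $\mathbf z_1\in\mathcal Z$ and $\boldsymbol\lambda_1=0$, the recursion [1, (7)–(8)] with stepsize $\alpha>0$ reads

$$\mathbf z_{t+1}=\Pi_{\mathcal Z}(\mathbf z_t-\alpha\mathbf s_t),\qquad \mathbf s_t=\nabla f_t(\mathbf z_t)+\nabla g_t(\mathbf z_t)^\top\boldsymbol\lambda_t, \tag{3a}$$

$$\boldsymbol\lambda_{t+1}=\big[(1-\kappa\alpha^2)\boldsymbol\lambda_t+\alpha g_t(\mathbf z_t)\big]^+. \tag{3b}$$

This is the recursion analysed in [1], where $\mathcal Z$ is likewise fixed and the zero initial multiplier is used in (A.8). The scaled implementation [1, (9)–(10)] is not treated in that proof or here.

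### 3.3. Convergence analysis

#### 3.3.1. Assumptions

There are positive constants $G,R,D$ such that, for all $t$ and all $\mathbf z,\mathbf y\in\mathcal Z$:

**A.1** $\|\nabla f_t(\mathbf z)\|\le G$ and $\|\nabla g_t(\mathbf z)\|\le\sqrt N\,G$.

**A.2** $\|\mathbf z-\mathbf y\|\le R$.

**A.3** $\|g_t(\mathbf z)\|\le D$.

These follow from the assumptions of [1]. The factor $\sqrt N$ makes A.1 valid whether the constant $G$ of [1] bounds the whole Jacobian or each of its $N$ nodal blocks.

#### 3.3.2. Main results

Set

$$K=(N+1)G^2,\qquad \kappa=K+1,\qquad c=1+\kappa\alpha^2,$$

and denote the progress of the primal step towards $\mathbf z_t^*$ by

$$P_t=\|\mathbf z_t-\mathbf z_t^*\|^2-\|\mathbf z_{t+1}-\mathbf z_t^*\|^2 .$$

**Lemma 3.1.** *Under A.1 and A.3, for every $\alpha>0$ the iterates (3) satisfy*

$$2\alpha e_t\le P_t+c\big(\|\boldsymbol\lambda_t\|^2-\|\boldsymbol\lambda_{t+1}\|^2\big)+\alpha^2(cD^2+K). \tag{4}$$

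Summing (4) leads to the following theorem. Parts (b) and (c) are the two assertions of [1, Theorem 3.1].

**Theorem 3.1.** *Suppose that A.1–A.3 hold, and run (3) with $\kappa=(N+1)G^2+1$ and $\boldsymbol\lambda_1=0$.*

*(a) For every $\alpha>0$,*

$$\mathrm{Reg}_T^d\le\frac{R^2+2R\Delta_z(T)}{2\alpha}+\frac{\alpha T}{2}\big[(1+\kappa\alpha^2)D^2+(N+1)G^2\big]. \tag{5}$$

*(b) If the $g_t$ are affine, as in (2), then for every $\alpha>0$,*

$$\mathrm{Reg}_T^d\le\frac{R^2+2R\Delta_z(T)}{2\alpha}+\frac{\alpha T}{2}\big[2D^2+(N+1)G^2\big]. \tag{6}$$

*For general convex $g_t$, the bound (6) holds whenever $\kappa\alpha^2\le1$.*

*(c) If $\Delta_z(T)\ge\delta>0$ and $\alpha=\sqrt{\Delta_z(T)/T}$, then for general convex $g_t$,*

$$\mathrm{Reg}_T^d\le\Big(\frac{R^2}{2\delta}+R+\frac{(1+\kappa R)D^2+K}{2}\Big)\sqrt{T\Delta_z(T)}. \tag{7}$$

The proofs are given in Appendices A and B.

**Remark 3.1.** *For a fixed sequence of optimal setpoints, $\Delta_z(T)$ is nondecreasing in $T$. The tuned stepsize is positive only when $\Delta_z(T)>0$, so $\delta$ can be taken to be the first positive value of $\Delta_z$. Thus (7) gives $\mathrm{Reg}_T^d\le\mathcal O(\sqrt{T\Delta_z(T)})$ with no further hypothesis. This bound is sublinear when $\Delta_z(T)=o(T)$.*

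**Remark 3.2.** *The absorption step in [1, Appendix B] requires $K+2\kappa^2\alpha^2-\kappa\le0$ (the manuscript has $\alpha$ in place of the last $\kappa$). This is the condition $2\kappa^2\alpha^2\le1$, which implies $\kappa\alpha^2\le1/2$. Hence (5) alone covers every case reached by that proof, with a smaller coefficient of $D^2$. The separate argument for affine constraints is needed only for stepsizes that the original proof does not reach.*

## 4. Case study

The following exact example shows that (6) cannot hold for all convex constraints and all stepsizes at once. Take

$$\mathcal Z=[0,90],\qquad f_t(z)=z,\qquad g_t(z)=\big([1-z/2]^+\big)^2 .$$

Assumptions A.1–A.3 hold with $N=G=D=1$ and $R=90$, so $\kappa=3$. The optimum is $z_t^*=2$, and $\Delta_z(T)=0$. With $\alpha=10$ and $z_1=0$, the pair $(z_t,\lambda_t)$ follows the cycle

$$(0,0)\to(0,10)\to(90,0)\to(80,0)\to\cdots\to(10,0)\to(0,0).$$

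Each cycle takes 11 steps and has regret $450-22=428$. At $T=22$ the regret is therefore $856$, while the right-hand side of (6) is $405+440=845$. The voltage control problem is unaffected, since its constraints are affine.

## 5. Conclusion

Under A.1–A.3 and with a zero initial multiplier, the regret of the online saddle-point recursion is controlled by adding two expanded squares, the dual one carrying the weight $1+\kappa\alpha^2$. This gives the rate of [1], and its explicit bound when $\kappa\alpha^2\le1$. At larger stepsizes the multiplier has norm at most $\alpha D$, which extends the explicit bound to every stepsize for affine constraints.

## Appendix A. Proof of Lemma 3.1

Write $\mathbf g=g_t(\mathbf z_t)$. The function $f_t+\boldsymbol\lambda_t^\top g_t$ is convex and $\boldsymbol\lambda_t^\top g_t(\mathbf z_t^*)\le0$, so

$$\mathbf s_t^\top(\mathbf z_t-\mathbf z_t^*)\ge e_t+\boldsymbol\lambda_t^\top\mathbf g .$$

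By A.1 and the Cauchy–Schwarz inequality, $\|\mathbf s_t\|^2\le G^2(1+\sqrt N\|\boldsymbol\lambda_t\|)^2\le K(1+\|\boldsymbol\lambda_t\|^2)$. Since the projection is nonexpansive, $\|\mathbf z_{t+1}-\mathbf z_t^*\|^2\le\|\mathbf z_t-\mathbf z_t^*-\alpha\mathbf s_t\|^2$. Expanding this square and using $\alpha^2K\le c-1$ gives

$$2\alpha e_t\le P_t+(c-1)\|\boldsymbol\lambda_t\|^2-2\alpha\boldsymbol\lambda_t^\top\mathbf g+\alpha^2K. \tag{8}$$

Since $1-\kappa\alpha^2\le1/c$ and $\boldsymbol\lambda_t\ge0$, the update (3b) gives $0\le\boldsymbol\lambda_{t+1}\le[\boldsymbol\lambda_t/c+\alpha\mathbf g]^+$. Hence, by $c\ge1$ and A.3,

$$c\|\boldsymbol\lambda_{t+1}\|^2\le c\|\boldsymbol\lambda_t/c+\alpha\mathbf g\|^2\le\|\boldsymbol\lambda_t\|^2+2\alpha\boldsymbol\lambda_t^\top\mathbf g+c\alpha^2D^2. \tag{9}$$

The sum of (8) and (9) is (4). ∎

## Appendix B. Proof of Theorem 3.1

**(a)** Factoring a difference of squares and using A.2 gives $\|\mathbf z_t-\mathbf z_t^*\|^2-\|\mathbf z_t-\mathbf z_{t-1}^*\|^2\le2R\|\mathbf z_t^*-\mathbf z_{t-1}^*\|$ for $t\ge2$. Therefore

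$$\sum_{t=1}^TP_t\le R^2+2R\Delta_z(T). \tag{10}$$

Sum (4) over $t$. The multiplier terms telescope to $-c\|\boldsymbol\lambda_{T+1}\|^2\le0$, and division by $2\alpha$ gives (5).

**(b)** If $\kappa\alpha^2\le1$, then (5) implies (6). Suppose that $\kappa\alpha^2>1$ and that the $g_t$ are affine. Then $0\le\boldsymbol\lambda_{t+1}\le\alpha[g_t(\mathbf z_t)]^+$, so $\|\boldsymbol\lambda_t\|\le\alpha D$ for all $t$. With $\mathbf d=\mathbf z_{t+1}-\mathbf z_t$, the optimality condition for the projection gives $(\mathbf d+\alpha\mathbf s_t)^\top(\mathbf z_{t+1}-\mathbf z_t^*)\le0$. Thus

$$\begin{aligned}
P_t&=\|\mathbf d\|^2-2\mathbf d^\top(\mathbf z_{t+1}-\mathbf z_t^*)\ \ge\ \|\mathbf d\|^2+2\alpha\mathbf s_t^\top(\mathbf z_{t+1}-\mathbf z_t^*)\\
&\ge\|\mathbf d\|^2+2\alpha\big(e_t-G\|\mathbf d\|+\boldsymbol\lambda_t^\top g_t(\mathbf z_{t+1})\big)\\
&\ge2\alpha e_t-\alpha^2(G^2+2D^2).
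\end{aligned}$$

The second line uses the convexity of $f_t$, A.1, and $\nabla g_t\,(\mathbf z_{t+1}-\mathbf z_t^*)=g_t(\mathbf z_{t+1})-g_t(\mathbf z_t^*)\ge g_t(\mathbf z_{t+1})$. The third uses $(\|\mathbf d\|-\alpha G)^2\ge0$, A.3 and $\|\boldsymbol\lambda_t\|\le\alpha D$. Summing and applying (10) gives (6), since $G^2\le K$.

**(c)** By A.2, $\alpha^2=\Delta_z(T)/T\le R$. Substitute $\alpha$ in (5), and use $\kappa\alpha^2\le\kappa R$ and $\Delta_z(T)\ge\delta$ to obtain (7). ∎
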